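# Stackelberg Routing on Horizontal Queueing Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Stackelberg routing with horizontal queues, where each link is either in free-flow or congested, and congestion both slows traffic and reduces throughput. A coordinator routes part of the demand between one origin and one destination, and the other agents respond with the induced Nash equilibrium of least total cost. An optimal strategy is known to be computable in polynomial time on parallel links with constant free-flow latencies.

We give a fully polynomial approximation scheme for all networks of bounded treewidth, for a class of latencies that includes those of the triangular and Greenshields flux functions. The scheme routes the exact demand at an exact equilibrium, in a network whose link lengths and capacities are within a factor $1+\varepsilon$ of the given ones. Its cost is at most $1+\varepsilon$ times the optimum of the given network. If free-flow latencies are constant and have polynomially bounded ratios, only the capacities need to change.

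Some relaxation is necessary: deciding whether a Stackelberg strategy exists is NP-hard on three nodes. The restriction on treewidth is also necessary. Unless FPT = W[1], a recursively enumerable class of graphs admits such a scheme exactly when its treewidth is bounded.

## 1 Introduction

Optimal Stackelberg routing with non-decreasing latencies is NP-hard already on parallel links [7]. Horizontal queues behave differently. The main theorem of [1], published in [2], states that the Non-Compliant First strategy is optimal and can be computed in polynomial time. That theorem assumes that the links are parallel and that latency is constant in free-flow. This paper determines what can be computed when these assumptions are removed.

### 1.1 From parallel links to networks

On parallel links, the common latency of the selfish agents determines which links must be congested. A general network has one such number at every node, and these numbers interact through non-convex constraints.

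Rounding them to a uniform grid is unsafe. An error that is small compared with a whole trip can be much larger than the latency of a short link, and imposing it on that link destroys the link's throughput. Small flows cannot be discarded either, since they may keep a shortcut congested. We therefore control the *relative* error on every link, and then restore flow conservation and the equilibrium conditions exactly.

### 1.2 Main results

Throughout, there is one origin and one destination, each population uses an acyclic flow, and the best induced equilibrium is selected. Let $|I|$ be the input length, $w$ the treewidth, and $\sigma$ the ratio of the largest to the smallest latency of an empty link.

- For the latencies of Section 3.2, we compute in time $(|I|/\varepsilon)^{O(w)}$ a strategy and an exact induced equilibrium in a network whose lengths and capacities are perturbed by factors of at most $1+\varepsilon$. The cost is at most $1+\varepsilon$ times the unperturbed optimum (Theorem 1).
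- With constant free-flow latencies, only capacities are perturbed, in time $(|I|\sigma/\varepsilon)^{O(w)}$ (Theorem 2). The dependence on $\sigma$ cannot be dropped unless P = NP (Proposition 2).
- For classical polynomial latencies with non-negative coefficients on acyclic networks, the method gives a $(1+\varepsilon)$-optimal strategy in time $(|I|/\varepsilon)^{O(w)}$, with no perturbation (Theorem 3).
- For triangular flux functions, we classify the topologies. Exact solution is polynomial on forests of parallel bundles and NP-hard once an undirected cycle is allowed. Unless FPT = W[1], our scheme extends to no recursively enumerable class of unbounded treewidth. Under the Exponential Time Hypothesis (ETH), the exponent $O(w)$ is optimal even on planar networks (Theorem 4).

## 2 Related Work

The closest work is [1, 2]. In the same parallel model, Jebbari et al. [3] determine the optimal cost as a function of the compliance rate. Bıyık et al. [4] and Lazar et al. [5] treat mixed autonomy on parallel roads, and Toso et al. [6] study equilibria with supply and demand constraints between consecutive links. We know of no earlier polynomial-time guarantee for the model of [1] on series-parallel networks, which have treewidth at most two.

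For non-decreasing latencies, Kumar and Marathe [8] give approximation schemes for parallel links and for layered graphs of bounded width. For polynomial latencies, Theorem 3 extends these topologies to all acyclic networks of bounded treewidth. Schemes on series-parallel networks are known for the different problem of buying capacity [9, 10].

Bienstock and Muñoz [11] approximate polynomial optimization problems on networks of bounded treewidth, allowing scaled additive constraint violations. As explained above, such errors do not give the guarantee sought here.

Three techniques are borrowed. Geometric rounding of counters in a tree decomposition appears in Lampis [12]. The proximity argument in Theorem 2 is the arc-fixing argument of Tardos [13] and of Goldberg and Tarjan [14]. The use of grid minors to prove hardness for arbitrary graph classes follows Grohe [15].

## 3 The Model

### 3.1 Horizontal Queueing Network

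The network is a loopless directed multigraph with $n$ nodes, $N$ links, an origin $o$ and a destination $d$. Every node is reachable from $o$, and no link enters $o$ or leaves $d$. A *flow* is a non-negative $o$–$d$ flow whose support contains no directed cycle. It decomposes into at most $N$ paths.

The *skeleton* is the simple undirected graph obtained by forgetting directions and multiplicities. A *tree decomposition* is a tree of node sets, called bags, such that both ends of each edge lie in some bag, and the bags containing any given node form a non-empty subtree. The treewidth $w$ of the skeleton is the least possible maximum bag size, minus one.

### 3.2 A Class of Latency Functions

Link $e$ has capacity $c_e>0$. Its latency is $l_e(x,0)$ in free-flow, for $x\in[0,c_e]$, and $l_e(x,1)$ in congestion, for $x\in(0,c_e]$. These functions are continuous and agree at $c_e$. We assume:

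**H1.** The function $l_e(\cdot,0)$ is non-decreasing, $a_e:=l_e(0,0)>0$, and $l_e(x,0)\le a_e+\kappa_ex$.

**H2.** The function $x\mapsto x\,l_e(x,1)$ is non-increasing and at most $b_e$.

The rationals $a_e,b_e,c_e,\kappa_e$ are part of the input. For rational $x$, we assume that $l_e(x,m)$ can be compared with a rational number in polynomial time. We write $\sigma=a_{\max}/a_{\min}$. A link's latency depends only on its own flow and state, so spillback between links is not modeled.

The case $\kappa_e=0$ is the constant free-flow assumption of [1]. Condition H2 is stronger than the requirement in [1] that congested latency decrease. It holds for latencies derived from a flux function with finite jam density, because $x\,l_e(x,1)$ is then the number of vehicles on the link.

A *triangular* flux function gives
$$l_e(x,0)=a_e,\qquad l_e(x,1)=a_e+b_e\left(\frac1x-\frac1{c_e}\right),\qquad b_e>a_ec_e.$$
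The Greenshields flux function gives the two branches $2a_e/(1\pm\sqrt{1-x/c_e})$. These satisfy H1 and H2 with $\kappa_e=a_e/c_e$ and $b_e=4a_ec_e$.

The assumptions imply
$$x\,l_e(x,m)\le b_e,\qquad l_e(x,1)\ge a_ec_e/x.\tag{1}$$
The congested branch is strictly decreasing and unbounded. By H2, its inverse $g_e$ satisfies
$$1\le g_e(\tau)/g_e(\tau')\le\tau'/\tau\qquad\text{for }l_e(c_e,1)\le\tau\le\tau'.\tag{2}$$

Our lower bounds use only the triangular link with $b=2ac$, which we call the *symmetric link* $(a,c)$. For this link,
$$l(x,1)=a(2c/x-1),\qquad g(\tau)=2ac/(a+\tau).$$

## 4 Stackelberg Routing

This section defines the problem, shows that its exact version is hard, and introduces our notion of approximation.

### 4.1 Strategies and outcomes

An instance $I$ consists of a network, a rational demand $r>0$ and a rational compliance rate $\beta\in[0,1)$. For a function $\pi$ on the nodes and a link $e=(u,v)$, put $\Delta\pi_e=\pi_v-\pi_u$.

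**Definition 1.** An *outcome* consists of a compliant flow $s$ of value $\beta r$, a selfish flow $t$ of value $(1-\beta)r$, and states $m_e\in\{0,1\}$. With $x=s+t$, every latency $\tau_e=l_e(x_e,m_e)$ must be defined, and $t$ must use only shortest paths. Equivalently, the last requirement says that some potential $\pi$ satisfies
$$\Delta\pi_e\le\tau_e\ \text{ for all }e,\qquad \Delta\pi_e=\tau_e\ \text{ if }t_e>0.\tag{3}$$
The cost of the outcome is $\sum_ex_e\tau_e$.

A *Stackelberg strategy* is a flow $s$ that occurs in an outcome. We let $\mathrm{OPT}(I)$ be the infimum of the costs of outcomes, or $\infty$ if there is none. This is the optimal Stackelberg cost when, as in [1], the best induced equilibrium is selected.

### 4.2 A hard example on three nodes

**Proposition 1.** *Fix a rational $\beta\in(0,1)$ and $h\ge2$. Deciding whether an outcome exists is NP-hard for acyclic networks of symmetric links whose skeleton is a cycle on $h+1$ nodes.*

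*Proof.* Take a Subset Sum instance with positive integers $z_1,\dots,z_k$ and integer target $0<T<\sum_iz_i$. Set $r=(T+1/\beta)/(1-\beta)$, so that $\beta r>1$. On nodes $o=v_0,v_1,\dots,v_h=d$, place

- the links $(1,2z_i)$, $1\le i\le k$, from $o$ to $v_1$;
- one link $(1,T+\frac12)$ from $v_j$ to $v_{j+1}$, for each $1\le j<h$;
- the links $e_1=(h+2,1/\beta)$ and $e_2=(h+3,\beta r-\frac12)$ from $o$ to $d$.

The capacities entering $d$ sum to $r$. Hence, in any outcome, all links of the last two types are saturated and have their free-flow latencies. No selfish agent uses $e_2$, so only $\frac12$ unit of compliant flow travels elsewhere. Selfish agents therefore use both $e_1$ and the route through $v_1$.

It follows that each link from $o$ to $v_1$ that carries selfish flow has latency $3$, and thus total flow $z_i$. The other links from $o$ to $v_1$ together carry at most $\frac12$. The sum of these $z_i$ is an integer in $[T,T+\frac12]$, so it equals $T$.

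Conversely, suppose $\sum_{i\in S}z_i=T$. Send selfish flow $z_i$ through each link $i\in S$, and fill $e_1$ with selfish flow. Fill $e_2$ with compliant flow, and divide the remaining half unit equally among the links $i\notin S$. Declare all links from $o$ to $v_1$ congested. Those in $S$ have latency $3$ and the others are slower, so this is an outcome. □

### 4.3 Approximate solutions

Proposition 1 rules out every approximation that relaxes only the cost. We allow a small relative error in the description of each road.

Multiplying the length of link $e$ by $\alpha_e$ and its width by $\omega_e$ gives capacity $\omega_ec_e$ and latency $\alpha_e\,l_e(x/\omega_e,m)$. For $0<\varepsilon\le1$, an *$\varepsilon$-perturbation* of $I$ does this to every link, with all factors in $[(1+\varepsilon)^{-1},1+\varepsilon]$. It leaves $r$ and $\beta$ unchanged.

**Definition 2.** An *$\varepsilon$-solution* is a rational tuple $(s,t,m,\tau)$ that is an outcome, with latencies $\tau$, of some $\varepsilon$-perturbation of $I$, and whose cost is at most $(1+\varepsilon)\mathrm{OPT}(I)$. The *$\varepsilon$-problem* is to return an $\varepsilon$-solution, or to report correctly that $I$ has no outcome.

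## 5 Computing a Near-Optimal Stackelberg Strategy

In this section, we describe an outcome approximately within each bag of a tree decomposition. Dynamic programming finds the cheapest consistent description. We then turn that description into an exact outcome of a nearby network.

### 5.1 A candidate strategy

A tree decomposition with at most $n$ bags, each of size $O(w)$, can be found in time $2^{O(w)}n^{O(1)}$ [16, Chapter 7]. Root it and duplicate bags so that each bag has at most two children, and each link is assigned to a separate bag containing both its ends. Let the bags be $X_1,\dots,X_K$, where $K=O(N)$.

Set $\delta=1/\lceil20nK/\varepsilon\rceil$ and $q=1+\delta$. Write $y\approx_kz$ if $y=\theta z$ for some $\theta\in[q^{-k},q^k]$. This relation preserves signs and zeros.

Put $B=\sum_eb_e$ and $\Lambda=B/((1-\beta)r)$. Let $\mu$ be the largest number that is at most each non-zero member of $\{\beta r,(1-\beta)r\}$ and satisfies, for every $e$,
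$$2\mu\le c_e,\qquad 2\mu\kappa_e\le\delta a_e,\qquad 4\mu\Lambda\le a_ec_e,\qquad 4N\mu a_e\le\delta ra_{\min}.\tag{4}$$
Define
$$\mu'=\frac{\delta\mu}{2N},\qquad R=\max\left\{n,\,2r,\,a_{\max},\,\Lambda,\,\frac1{\mu'},\,\frac B{\mu'},\,\frac2{\delta a_{\min}}\right\}.$$
The grid $\mathcal G$ consists of $0$ and the integer powers of $q$ in $[1/R,3R]$. Its size and the bit lengths of its elements are polynomial in $|I|/\varepsilon$. *Rounding up* replaces a positive number by the least power of $q$ that is at least as large, and leaves $0$ unchanged.

A *profile* on a bag is a real function on its nodes, with minimum $0$, whose consecutive distinct values differ by elements of $\mathcal G$. Thus we discretize the gaps between potentials, which preserves small differences between large potentials.

**Definition 3.** A *label* of bag $X_i$ consists of:

- two profiles $p_i$ and $p'_i$;
- numbers $s_e,t_e,\tau_e\in\mathcal G$ and a state $m_e$, if a link $e$ is assigned to the bag;
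- for each $v\in X_i$, four counters in $\mathcal G$, for the inflow and outflow of $s$ and of $t$ at $v$.

A labeling of all bags is *consistent* if the following conditions hold.

**C1.** If $u,v$ both lie in adjacent bags $X_i,X_j$, then $p_i(v)-p_i(u)\approx_1p_j(v)-p_j(u)$. The same holds for $p'$.

**C2.** For each link $e$, some $\hat x_e$ satisfies $s_e+t_e\approx_2\hat x_e$ and $\tau_e\approx_1l_e(\hat x_e,m_e)$.

**C3.** If $e=(u,v)$ is assigned to $X_i$, then $p_i(v)-p_i(u)\le q^4\tau_e$. If $t_e>0$, then $p_i(v)-p_i(u)\approx_4\tau_e$. If $s_e>0$, then $p'_i(v)>p'_i(u)$.

**C4.** Each counter of $v$ is the rounded-up sum of the corresponding counters in the children containing $v$ and the contribution of the bag's own link.

**C5.** In the highest bag containing $v\ne d$, the outflow counter of each population is $\approx_{K+2}$ its inflow counter. For $v=o$, the population's demand replaces the inflow counter.

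The *value* of a labeling is $\sum_e(s_e+t_e)\tau_e$. Our candidate is a consistent labeling of minimum value. The profiles $p_i$ describe travel times, and the profiles $p'_i$ certify that the compliant flow is acyclic.

By induction on C4, each counter of $v$ lies between $1$ and $q^K$ times the corresponding sum over the links assigned to that bag and its descendants. In the highest bag containing $v$, these include all links at $v$.

### 5.2 The candidate strategy is near-optimal

**Theorem 1.** *For latencies as in Section 3.2, the $\varepsilon$-problem can be solved in time $(|I|/\varepsilon)^{O(w)}$.*

The proof has two parts. Lemmas 1 and 2 convert an outcome into a consistent labeling. Lemmas 3 and 4 convert a consistent labeling into an outcome of a perturbed network.

**Lemma 1.** *Given an outcome of cost $C$, there are flows $s,t$, numbers $\tau_e$ and a potential $\pi$ with the following properties, where $x=s+t$ and the states $m$ are unchanged.*

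1. *The value of each flow is between $1$ and $q$ times its demand.*
2. *For each $e$, some $\hat x_e$ satisfies $x_e\approx_1\hat x_e$ and $\tau_e=l_e(\hat x_e,m_e)$.*
3. *We have $\Delta\pi_e\le q^2\tau_e$, and $\Delta\pi_e\approx_2\tau_e$ if $t_e>0$.*
4. *We have $\sum_ex_e\tau_e\le q^2C$.*
5. *Every non-zero $s_e$, $t_e$, $\tau_e$ and $|\pi_u-\pi_v|$ lies in $[1/R,R]$.*

*Proof.* Let $x^\circ$ and $\tau^\circ$ be the link flows and latencies of the outcome, and $\lambda$ the latency of its selfish agents. By (1), $\lambda\le\Lambda$. The potential $\pi^\circ_v=\min\{\operatorname{dist}(o,v),\lambda\}$ satisfies (3).

Decompose each population's flow into at most $N$ paths, and raise every positive path flow below $\mu'$ to $\mu'$. This preserves supports, gives property 1, and adds at most $\delta\mu$ to each link. Put $\hat x_e=x_e^\circ$ if $x_e^\circ\ge\mu$. Otherwise put $\hat x_e=x_e$, which is less than $2\mu\le c_e$. Setting $\tau_e=l_e(\hat x_e,m_e)$ gives property 2.

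There are three kinds of links.

- If $x_e^\circ\ge\mu$, the latency is unchanged and the link's cost grows by a factor of at most $q$.
- If $x^\circ_e<\mu$ and $m_e=0$, both latencies lie in $[a_e,qa_e]$. By (4), all such links together now cost at most $4N\mu a_{\max}\le\delta ra_{\min}\le\delta C$.
- If $x^\circ_e<\mu$ and $m_e=1$, both latencies exceed $\Lambda$, by (1) and (4). The link therefore carries no selfish flow. By H2, its cost does not grow.

The new cost is at most $(q+\delta)C\le q^2C$, which is property 4.

Round $\pi^\circ$ down to multiples of $\delta a_{\min}/2$ to obtain $\pi$. The difference across link $e$ changes by less than $\delta\tau_e^\circ/2$. Since $1-\delta/2\ge1/q$, property 3 follows for links of the first two kinds. For the third kind, $\Delta\pi_e\le\Lambda<\tau_e$.

Finally, positive flows lie in $[\mu',2r]$, and non-zero potential differences have absolute value in $[\delta a_{\min}/2,\Lambda]$. Each $\hat x_e$ is zero or at least $\mu'$, so (1) gives $a_{\min}\le\tau_e\le\max\{a_{\max},B/\mu'\}$. This proves property 5. □

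**Lemma 2.** *If there is an outcome of cost $C$, there is a consistent labeling of value at most $q^4C$.*

*Proof.* Round up the numbers $s_e,t_e,\tau_e$ from Lemma 1. This gives C2 and the bound on the value.

In each bag, sort the nodes by $\pi$ and round up the consecutive gaps to obtain $p_i$. Every difference of $p_i$ is between $1$ and $q$ times the corresponding difference of $\pi$. Obtain $p_i'$ in the same way from a numbering of the nodes by $1,\dots,n$ that increases along the support of $s$. Conditions C1 and C3 follow.

Define the counters by C4. They are at most $q^{K+2}r\le3R$, so they lie in $\mathcal G$. In the highest bag containing a node, each of its counters is between $1$ and $q^{K+1}$ times the unrounded sum. Flow conservation and property 1 give C5. □

The next lemma makes the equilibrium exact. Adjacent profiles disagree slightly, and we reconcile them by a monotone change of the time scale. Such a change distorts short and long intervals by the same small relative amount.

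**Lemma 3.** *Given profiles $p_i$ satisfying C1, one can compute in polynomial time a potential $\pi$ such that*
$$\pi_v-\pi_u\approx_Kp_i(v)-p_i(u)\qquad\text{for all }i\text{ and all }u,v\in X_i.$$

*Proof.* We proceed from the root, proving the relation $\approx_k$ for bags of depth $k$. On the root bag, let $\pi$ equal its profile.

Let $X_j$ be a child of a bag $X_i$ of depth $k$, and put $S=X_i\cap X_j$. By induction and C1,
$$\pi_v-\pi_u\approx_{k+1}p_j(v)-p_j(u)\qquad(u,v\in S).$$
Thus $p_j(u)\mapsto\pi_u$ is well defined and increasing on $p_j(S)$. Extend it to $\varphi:\mathbb R\to\mathbb R$ by linear interpolation, with slope $1$ outside the range of $p_j(S)$. If $S$ is empty, let $\varphi$ be the identity. Every slope of $\varphi$ lies in $[q^{-k-1},q^{k+1}]$, and hence so does every difference quotient.

The nodes of $X_j\setminus S$ have not appeared earlier, because the bags containing a node form a subtree. Set $\pi_v=\varphi(p_j(v))$ for these nodes. Then $\pi=\varphi\circ p_j$ on all of $X_j$, which completes the induction.

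Each new value is an affine function of at most two earlier values, with coefficients determined by one profile. The product of the denominators of these coefficients is a common denominator, so all bit lengths are polynomial. □

**Lemma 4.** *From a consistent labeling of value $V$, one can compute in polynomial time an outcome of an $\varepsilon$-perturbation of $I$, with cost at most $q^{n(2K+2)+K+4}V$.*

*Proof.* Apply Lemma 3 to both families of profiles, obtaining $\pi$ and $\pi'$. By C3, $\pi$ increases strictly along the support of $t$, and $\pi'$ along the support of $s$. Both supports are therefore acyclic.

By C4 and C5, the outflow of $s$ at each node other than $d$ is $\approx_{2K+2}$ its inflow, where the inflow at $o$ is taken to be $\beta r$. Inject $\beta r$ at $o$. In topological order, divide the flow arriving at each node among its outgoing links in proportion to $s_e$. This gives an exact flow $s^*$. The error exponent grows by at most $2K+2$ at each node, so $s_e^*\approx_{n(2K+2)}s_e$. Construct $t^*$ in the same way, and let $x^*=s^*+t^*$.

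Define $\tau_e^*=\Delta\pi_e$ if $t_e>0$, and $\tau^*_e=\max\{\tau_e,\Delta\pi_e\}$ otherwise. Then (3) holds exactly for $t^*$ and $\tau^*$. By C3 and Lemma 3, $\tau_e^*\approx_{K+4}\tau_e$.

With $\hat x_e$ from C2, take
$$\omega_e=x_e^*/\hat x_e,\qquad\alpha_e=\tau^*_e/l_e(\hat x_e,m_e),$$
and take $\omega_e=1$ if $\hat x_e=0$. The perturbed link has latency exactly $\tau^*_e$ at flow $x^*_e$ in state $m_e$. Both factors are $\approx_{10nK}1$, and $q^{10nK}\le e^{\varepsilon/2}\le1+\varepsilon$. The cost bound follows from the estimates on $x^*$ and $\tau^*$. □

*Proof of Theorem 1.* Each bag has $(n|\mathcal G|)^{O(w)}$ labels. Condition C2 can be tested in polynomial time. Indeed, its first relation restricts $\hat x_e$ to a possibly empty closed interval with rational endpoints, and each latency branch is continuous and monotone.

Every condition involves only one bag and its children. For each label of each bag, from the leaves up, we compute the least value of a consistent labeling of its subtree by trying all labels of the children. This finds the candidate in time $(|I|/\varepsilon)^{O(w)}$.

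If there is no consistent labeling, Lemma 2 shows that $I$ has no outcome. Otherwise the candidate has value at most $q^4\mathrm{OPT}(I)$. Since $n(2K+2)+K+8\le10nK$, Lemma 4 turns it into an $\varepsilon$-solution. □

For triangular links, C2 reduces to linear inequalities in $\hat x_e$, so rational factors $\alpha_e,\omega_e$ can also be returned.

### 5.3 Keeping the free-flow latencies fixed

**Theorem 2.** *Suppose in addition that free-flow latencies are constant. Then the $\varepsilon$-problem can be solved with all $\alpha_e=1$ in time $(|I|\sigma/\varepsilon)^{O(w)}$.*

*Proof.* We keep the compliant flow from Theorem 1 and reroute the selfish flow using the true free-flow latencies. We then show that this moves the potential very little.

Run Theorem 1 with a new accuracy $\delta$, to be chosen below, and put $q=1+\delta$. Suppose it returns $(s,t,m,\tau)$, and let $\pi$ be the shortest-path potential. There are numbers $\hat x_e\approx_1x_e$ with $\hat\tau_e:=l_e(\hat x_e,m_e)\approx_1\tau_e$. Put $\eta=\delta a_{\max}$. Every link has $x_e\le qc_e$ and $\tau_e\ge a_e-\eta$. Links in free-flow also have $\tau_e\le a_e+\eta$.

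Define $u_e=qc_e-s_e$ if $m_e=0$, and $u_e=t_e$ if $m_e=1$. Let $t'$ be a minimum-cost flow of value $(1-\beta)r$, with costs $a_e$ and capacities $u_e$. This problem is feasible because of $t$, and its optimum is acyclic because the costs are positive.

Give the forward arc of $e$ the reduced cost $a_e-\Delta\pi_e$, and its reverse the opposite cost. By (3), every residual arc of $t$ has reduced cost at least $-\eta$.

We claim that every residual arc of $t'$ has reduced cost at least $-n\eta$. Suppose an arc $f$ violates this. Then $f$ is not residual for $t$. Decompose $t'-t$ into simple cycles that follow its signs. One of these cycles contains the reverse of $f$. All its arcs are residual for $t$, so its cost exceeds $n\eta-(n-1)\eta>0$. Its reverse is a negative residual cycle of $t'$, contradicting optimality.

Let $h_v$ be the least reduced cost of a residual path of $t'$ ending at $v$, allowing the empty path. Then $-n^2\eta\le h_v\le0$. The potential $\pi'=\pi+h$ satisfies
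$$|\Delta\pi'_e-\Delta\pi_e|\le n^2\eta,\qquad t'_e>0\Rightarrow\Delta\pi'_e\ge a_e,\qquad t'_e<u_e\Rightarrow\Delta\pi'_e\le a_e.$$
Put $x'=s+t'$ and $\xi=2n^2\sigma\delta$. Since $\tau_e\ge a_{\min}/2$, we have $n^2\eta\le\xi\tau_e$. We now choose the new states and widths.

*Case 1: $\Delta\pi'_e\le a_e$.* Put the link in free-flow, with $\tau'_e=a_e\le q\tau_e$ and $\omega_e=q$. Its capacity is respected.

*Case 2: $\Delta\pi'_e>a_e$.* Here $t'_e=u_e$. Declare the link congested. Set $\tau'_e=\Delta\pi'_e$ if $t'_e>0$, and $\tau'_e=\max\{\tau_e,\Delta\pi'_e\}$ otherwise.

Then $|\tau'_e-\tau_e|\le n^2\eta$. The upper bound on $\tau'_e$ follows from (3). The lower bound is immediate if $t'_e=0$, and follows from $\tau'_e>a_e$ if $m_e=0$. In the remaining case $t_e=t'_e>0$, so $\Delta\pi_e=\tau_e$.

If $m_e=0$, then $x'_e=qc_e$. If $m_e=1$, then $x'_e=x_e$. In either case $x'_e\approx_1g_e(\hat\tau_e)$. By (2), the width factor $\omega_e=x'_e/g_e(\tau'_e)$ is $1+O(\xi)$. It makes the latency exactly $\tau'_e$.

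In both cases, (3) holds for $t',\tau',\pi'$. Since $t'$ uses shortest paths for $\tau'$,
$$\sum_ex'_e\tau'_e\le\sum_ex_e\tau'_e\le(1+\xi)(1+\delta)\mathrm{OPT}(I).$$
Taking $\delta$ to be a sufficiently small constant multiple of $\varepsilon/(n^2\sigma)$ completes the proof. □

**Proposition 2.** *Solving the $\frac14$-problem with all $\alpha_e=1$ is NP-hard, even for symmetric links, treewidth two and $\beta=0$.*

*Proof.* Take a Subset Sum instance $z_1,\dots,z_k,T$. Put $U=2k+3$, $\lambda_0=k+1+UT$ and $r=2$. Call a link $(1,1)$ *narrow*, and a link of capacity $2\lambda_0$ *wide*.

There are two internally disjoint routes, each starting with a narrow link. The first continues through $k$ bundles in series. Bundle $i$ consists of a narrow link in parallel with a wide link of free-flow latency $1+Uz_i$. The second route continues with one wide link of free-flow latency $\lambda_0-1$.

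If $\sum_{i\in S}z_i=T$, send one unit along each route. In bundles $i\notin S$, use only the narrow link. In bundles $i\in S$, congest the narrow link to latency $1+Uz_i$ and put the remaining flow on the wide link. This is an outcome of cost $2\lambda_0$, so the algorithm must return a solution of cost at most $\frac52\lambda_0$.

Conversely, in any such solution the common latency is at most $\frac54\lambda_0$, and each route carries between $\frac34$ and $\frac54$. A congested wide link would have latency at least $\frac{64}{25}\lambda_0-1>\frac54\lambda_0$, so there is none. A narrow link carrying all the flow of its route has latency in $[1,3]$.

Let $S$ index the bundles whose wide link is used. Equality of the route latencies gives $U\,|\sum_{i\in S}z_i-T|\le2(k+1)<U$. Hence $\sum_{i\in S}z_i=T$. □

## 6 Guarantees on the Unperturbed Network

### 6.1 Triangular flux functions

The error can be moved from the roads to the demand and the equilibrium condition. Let $\nu=\max_eb_e/(a_ec_e)$. This is one plus the largest ratio of free-flow speed to congestion wave speed.

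**Corollary 1.** *Suppose all links are triangular and an outcome exists. In time $(|I|\nu/\varepsilon)^{O(w)}$, one can find flows and states that are feasible in the given network, serve a common fraction at least $1-\varepsilon$ of both populations, and cost at most $(1+\varepsilon)\mathrm{OPT}(I)$. Every path used by selfish agents is within a factor $1+\varepsilon$ of a shortest path.*

*Proof.* Compute a $\delta$-solution, divide both flows by $q=1+\delta$, and keep the states. In the notation of Theorem 2, the flow on $e$ now lies in $[\hat x_e/q^2,\hat x_e]$, so it is feasible. In free-flow the latency is $\hat\tau_e$. In congestion it exceeds $\hat\tau_e$ by at most $(q^2-1)b_e/\hat x_e\le(q^2-1)\nu\hat\tau_e$, by (1). All true latencies are thus within a factor $1+O(\nu\delta)$ of $\tau$. Take $\delta$ to be a small constant multiple of $\varepsilon/\nu$. □

### 6.2 Non-decreasing latency functions

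In the classical model, links have one state and no capacity, and every strategy induces an equilibrium. Here the perturbation can be removed completely.

**Theorem 3.** *Consider an acyclic network whose latencies are polynomials, given by lists of non-negative rational coefficients. In time $(|I|/\varepsilon)^{O(w)}$, one can compute a Stackelberg strategy all of whose induced equilibria cost at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* We first prove a stability estimate. Let $s,t$ meet their demands, and put $x=s+t$. Suppose a potential $\pi$ satisfies $\Delta\pi_e\le l_e(x_e)+\eta$ for all $e$, and $\Delta\pi_e\ge l_e(x_e)-\eta$ when $t_e>0$. Let $t'$ be an exact equilibrium induced by $s$, with total flow $x'$ and potential $\pi'$. We claim that
$$\sum_ex'_el_e(x'_e)\le\sum_ex_el_e(x_e)+n^2r\eta.\tag{5}$$

If $t'_e>t_e$, take a simple cycle through $e$ that follows the signs of $t'-t$. On its forward links $f$,
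$$\Delta\pi'_f-\Delta\pi_f\ge l_f(x'_f)-l_f(x_f)-\eta\ge-\eta.$$
On its backward links, $\Delta\pi_f-\Delta\pi'_f\ge l_f(x_f)-\eta-l_f(x'_f)\ge-\eta$. The left sides sum to zero, so $l_e(x'_e)\le l_e(x_e)+n\eta$. This also holds when $t'_e\le t_e$, by monotonicity. Since $t'$ uses shortest paths, its outcome costs at most $\sum_ex_el_e(x'_e)$. Together with $\sum_ex_e\le nr$, this proves (5).

If some $o$–$d$ path has identically zero latency, sending the compliant flow along it gives cost zero. Otherwise, since some path carries at least $r/N$,
$$\mathrm{OPT}\ge C_0:=\frac rN\min_{e:\,l_e\not\equiv0}l_e(r/N)>0.$$
Add $\theta=\delta C_0/r$ to every latency. Applying (5) to the new latencies with $\eta=\theta$ shows that the new optimum is at most $(1+2n^2\delta)\mathrm{OPT}$.

Lemmas 1–4 never change a state, so Theorem 1 remains valid when congestion is forbidden. Apply it to the new latencies with accuracy $\delta$, taking $c_e=r$, $b_e=r(l_e(r)+\theta)$, and $\kappa_e$ equal to the derivative of $l_e$ at $r$. We obtain $(s,t,\tau)$ of cost $C'\le(1+\delta)(1+2n^2\delta)\mathrm{OPT}$.

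Let $k$ be the maximum degree and $\gamma=(1+\delta)^{k+1}$. Then $l_e(x_e)+\theta$ is within a factor $\gamma$ of $\tau_e$. The shortest-path latency $\lambda$ for $\tau$ satisfies $r\lambda\le C'$. The potential $\min\{\operatorname{dist}_\tau(o,\cdot),\lambda\}$ therefore meets the hypotheses of (5) for the original latencies, with $\eta=\theta+(\gamma-1)\lambda$. Every equilibrium induced by $s$ costs at most
$$\gamma C'+n^2\delta C_0+n^2(\gamma-1)C'.$$
Take $\delta$ to be a small constant multiple of $\varepsilon/(n^2(k+1))$. □

## 7 Computational Complexity and Network Topology

This section shows that bounded treewidth is the limit of Theorems 1 and 2.

**Theorem 4.** *Fix a rational $\beta\in(0,1)$ and a recursively enumerable class $\mathcal H$ of simple graphs. Consider instances with triangular links whose skeleton is a subgraph of a member of $\mathcal H$.*

1. *If all members of $\mathcal H$ are forests, an optimal strategy can be computed in polynomial time, or shown not to exist. Otherwise, deciding whether a strategy exists is NP-hard.*
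2. *If $\mathcal H$ has bounded treewidth, the $\varepsilon$-problem can be solved in time polynomial in $|I|/\varepsilon$. Otherwise, it cannot be solved in time polynomial in $|I|\sigma/\varepsilon$, unless FPT = W[1].*

*Moreover, under ETH, the $\varepsilon$-problem on planar acyclic networks of symmetric links has no algorithm with running time $f(w)(|I|\sigma/\varepsilon)^{o(w)}$, for any computable $f$.*

We use three known results.

- In the *grid problem*, each vertex of the $k\times k$ grid, $k\ge2$, must receive a value in $\{0,\dots,D-1\}$, subject to a non-empty list of allowed pairs on each edge. This problem contains Grid Tiling. It is W[1]-hard with parameter $k$, and under ETH it has no $f(k)D^{o(k)}$ algorithm [16, Chapter 14].
- Every graph of sufficiently large treewidth contains the $k\times k$ grid as a minor [17].
- A 2-connected graph has an *st-numbering*, computable in polynomial time [18]. This numbers its vertices $1,\dots,n$ so that $1$ and $n$ are adjacent, and every other vertex has both a lower and a higher neighbor.

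A *difference system* on a numbered graph $H$ specifies a non-empty set $Z_{uv}\subseteq\{-M,\dots,M\}$ for each edge $uv$ with $u<v$. A solution is an integer vector $z$ with $z_v-z_u\in Z_{uv}$ on every edge. We reduce the grid problem to difference systems, and difference systems to routing.

**Lemma 5.** *Given a $k\times k$ grid minor in $H$, an instance of the grid problem reduces in polynomial time to a difference system on $H$ with $M=D^4$.*

*Proof.* Color each grid vertex $i$ with $\chi(i)\in\{0,1,2,3\}$ according to the parities of its coordinates. Encode the value $\psi$ at $i$ by $\psi D^{\chi(i)}$.

Give the set $\{0\}$ to all edges inside a branch set of the minor. For each grid edge, choose one edge of $H$ representing it, and allow exactly the differences of the codes of its allowed pairs. On every other edge, allow all of $\{-M,\dots,M\}$. A grid solution gives a solution $z$ by using the codes on the branch sets and $0$ elsewhere.

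Conversely, any solution $z$ is constant on each branch set. For each grid edge, choose an allowed pair that realizes its difference. Each grid edge thereby proposes a value for each of its ends. Summing the differences around a unit square gives
$$\sum_i(\psi_i-\psi'_i)D^{\chi(i)}=0,$$
where $\psi_i,\psi'_i$ are the two proposals at corner $i$. The four exponents are distinct and $|\psi_i-\psi'_i|<D$, so every term vanishes. The edges at any grid vertex are linked through unit squares. Hence all proposals at that vertex agree, and they form a grid solution. □

**Lemma 6.** *Given a difference system on an st-numbered graph $H$, one can construct an acyclic instance $I$ with skeleton $H$ and symmetric links, and a number $\varepsilon$, such that:*

- *if the system is solvable, then $I$ has an outcome;*
- *if some $\varepsilon$-perturbation of $I$ has an outcome, then the system is solvable.*

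*The construction time, $\sigma$ and $1/\varepsilon$ are polynomial in $n$ and $M$.*

*Proof.* The idea is to replace each edge by a bundle whose selfish throughput reaches its maximum exactly at the allowed latencies.

*Construction.* Orient the $J$ edges of $H$ from lower to higher numbers, with $o=1$ and $d=n$. Choose an $o$–$d$ path through each edge. The sum of the unit flows on these paths is a flow $y$ of value $J$, with $1\le y_{uv}\le J$.

Put $A=(M+1)n$ and $A_{uv}=(M+1)(v-u)+Z_{uv}\subseteq\{1,\dots,A\}$. Write $A_{uv}=\{a_1<\dots<a_h\}$. Replace $uv$ by the parallel links $(a_j,c_j)$, with capacities defined successively by
$$\sum_{i\le j}g_i(a_j)=y_{uv}\qquad(1\le j\le h).\tag{6}$$
Since $g_j(a_j)=c_j$ and each $g_i$ is strictly decreasing, we have $0<c_j\le J$. System (6) is triangular and linear in the capacities, so they have polynomial bit length.

Set $r=J/(1-\beta)$ and add the link $e_0=(64A^2Jn,\beta r)$ from $o$ to $d$. Finally, set
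$$\varepsilon=\frac{1-\beta}{40AJn},\qquad\gamma=1+\varepsilon.$$

*From a solution to an outcome.* Given $z$, put $\pi_v=(M+1)v+z_v$. Send all compliant flow through $e_0$. In a bundle with $\pi_v-\pi_u=a_j$, put selfish flow $g_i(a_j)$ on each link $i\le j$, and congest those with $i<j$. By (6), the bundle carries $y_{uv}$. Condition (3) holds, including on $e_0$, because $\pi_d-\pi_o\le A$.

*From a perturbed outcome to a solution.* Extend the formula $g(\tau)=2ac/(a+\tau)$ to all $\tau>0$. A perturbed link with latency $\tau$ and flow $x$ satisfies
$$a\le\gamma\tau,\qquad x\le\gamma g(\tau/\gamma)\le\gamma^2g(\tau).\tag{7}$$

We first show that selfish agents avoid $e_0$. If they used it, every other $o$–$d$ path would contain a link of latency at least $32A^2J$. By (7), such a link carries at most $1/(4A)$. There are at most $AJ$ bundle links, so at most $J/4$ units would avoid $e_0$. But at least $r-\gamma\beta r\ge J/2$ units must avoid it.

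The selfish bundle totals $t_{uv}$ therefore form a flow of value $J$. Let $\pi$ satisfy (3). For a bundle with $t_{uv}>0$, put $\Delta=\pi_v-\pi_u$. Let $a=a_{uv}$ be the largest member of $A_{uv}$ that is at most $\gamma\Delta$. By (7), it exists, and only links with $a_i\le a$ carry selfish flow. Since $g_i(\Delta)/g_i(a)=(a_i+a)/(a_i+\Delta)$, relations (6) and (7) give
$$\frac{t_{uv}}{y_{uv}}\le\begin{cases}\gamma^3,&\Delta\le a,\\[2pt] \gamma^2\,\dfrac{2a}{a+\Delta},&\Delta>a.\end{cases}\tag{8}$$

Thus $\gamma^3y-t$ is a non-negative flow of value $(\gamma^3-1)J\le7\varepsilon J$. In an acyclic graph, no edge carries more than the value of the flow. Hence every bundle has
$$t_{uv}\ge(1-7\varepsilon J)\,y_{uv}>0.$$

If $\Delta\le a$, then $a-\Delta\le\varepsilon A$. If $\Delta>a$, then (8) gives $2a/(a+\Delta)\ge1-9\varepsilon J$, so $\Delta-a\le36\varepsilon JA$. In both cases,
$$|\pi_v-\pi_u-a_{uv}|<1/n.$$
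The signed sum of the integers $a_{uv}$ around any simple cycle of $H$ has absolute value less than $1$, and is therefore zero. So $a_{uv}=\pi^*_v-\pi^*_u$ for some integer potential $\pi^*$. The vector $z_v=\pi^*_v-(M+1)v$ solves the system. □

*Proof of Theorem 4.* The hardness in part 1 is Proposition 1. If the skeleton is a forest, all flow follows its unique $o$–$d$ path. The problem then separates into parallel instances, to which Non-Compliant First [1, 2] applies. We recall the argument in a form that covers ties and infeasibility.

In one bundle, the selfish latency $\lambda$ must satisfy $\sum_{a_e\le\lambda}g_e(\lambda)\ge(1-\beta)r$. The left side decreases between consecutive free-flow latencies. So the least solution $\lambda^*$, if there is one, is a free-flow latency, and $\sum_{a_e<\lambda^*}g_e(\lambda^*)<(1-\beta)r$.

Every outcome has $\tau_e\ge\tau^*_e:=\max\{a_e,\lambda^*\}$ and $x_e\le g_e(\tau^*_e)$. If these bounds accommodate $r$, fill the links up to them in increasing order of $a_e$, placing selfish flow first. This minimizes $\sum_ex_e\tau^*_e$ under the bounds and is an outcome with latencies $\tau^*$, so it is optimal. Otherwise there is no outcome.

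The positive statement in part 2 is Theorem 1. Suppose now that $\mathcal H$ has unbounded treewidth. Given a grid problem, enumerate $\mathcal H$ until a graph with a $k\times k$ grid minor appears. The grid is 2-connected, so some block $H$ of this graph contains it as a minor. Finding $H$, the minor and an st-numbering takes time that depends only on $k$.

Apply Lemmas 5 and 6. An algorithm for the $\varepsilon$-problem must return a solution if the grid problem is solvable, and cannot return one otherwise. If it runs in time polynomial in $|I|\sigma/\varepsilon$, it solves the grid problem in time $f(k)D^{O(1)}$ for a computable $f$. This implies FPT = W[1].

For the last statement, take $H$ to be the grid itself. It is planar and has treewidth $k$, and $|I|\sigma/\varepsilon=(kD)^{O(1)}$. An exponent $o(w)$ would therefore contradict the ETH bound for the grid problem. □
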